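# RANK THRESHOLDS FOR ERROR BOUNDS UNDER BD-REGULARITY IN SYMMETRIC CONE COMPLEMENTARITY PROBLEMS

Claude

*Autonomous unpublished manuscript*

ABSTRACT. Miao and Chen derived error bounds for symmetric cone complementarity problems from $BD$-regularity of the natural residual and an $R_0$-type condition. Their proof is valid when the mapping $F$ is semismooth. We show that the rank of the cone decides how far these assumptions can be relaxed. For mappings that are Lipschitz and differentiable near a solution, $BD$-regularity of the natural residual guarantees a local error bound if and only if the rank is at most two. On every cone of higher rank we construct a differentiable Lipschitz mapping that meets all the stated hypotheses of Miao and Chen but has no Hölder error bound. If differentiability is not required at the solution itself, the threshold drops to rank one. The same thresholds govern global error bounds for solvable problems with smooth, globally Lipschitz data, when the $R_0$-type condition is replaced by uniform $BD$-regularity: rank two for asymptotically linear mappings, and rank one in general. In all four settings, the same regularity assumption on the Fischer-Burmeister residual gives an error bound on every symmetric cone.

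## 1. Introduction.

Let $\mathbb V$ be a Euclidean Jordan algebra with cone of squares $\mathcal K$, and let $F:\mathbb V\to\mathbb V$ be continuous. The symmetric cone complementarity problem (SCCP) asks for a point $x$ with
$$x\in\mathcal K,\qquad F(x)\in\mathcal K,\qquad \langle x,F(x)\rangle=0. \tag{1}$$
Its solution set $S$ is the zero set of both the natural residual and the Fischer-Burmeister residual,
$$H(x):=x-(x-F(x))_+,\qquad \Phi(x):=x+F(x)-\big(x^2+F(x)^2\big)^{1/2}.$$
Here $z_+=\Pi(z)$ is the projection of $z$ onto $\mathcal K$. Put $r(x):=\|H(x)\|$. By [1, Proposition 3.1],
$$(2-\sqrt2)\,r(x)\le\|\Phi(x)\|\le(2+\sqrt2)\,r(x), \tag{2}$$
so the two residuals provide the same error bounds.

Extending work of B. Chen [2] on the orthant, Miao and Chen [10, Theorems 4.5 and 5.3] state two results for problems in which $H$ is $BD$-regular at every solution. If $r$ has a bounded level set of positive height, then it is a local error bound. If $F$ is an $R_0^s$-function, then $r$ is a global error bound. No smoothness of $F$ appears in these statements. The proof, however, applies to $H$ a result of Pang and Qi [12, Proposition 3] on semismooth maps. That step is justified when $F$ is semismooth, for instance when it is $C^1$. We ask whether semismoothness is really needed, and whether the $R_0^s$ condition can be dropped when $BD$-regularity holds uniformly on $\mathbb V$.

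The related results that we know do not answer these questions. Izmailov and Kurennoy [8] compare regularity conditions for $H$ and $\Phi$ in smooth polyhedral problems. The set-valued extension of the Pang-Qi result by Gfrerer and Outrata [6] retains a semismoothness assumption. For general Lipschitz maps, Clarke's theorem [3] requires the convex hull of the $B$-subdifferential to be nonsingular, and the theory of Martio and Väisälä [9] requires a Jacobian of constant sign. A scalar sawtooth easily shows that some assumption beyond $BD$-regularity is needed, but a sawtooth is not differentiable. For equations without constraints, differentiability is enough, even for local inversion [13].

For SCCPs we obtain the following classification. In the local rows, the residual is assumed $BD$-regular at a solution $\bar x$. In the global rows, $S\neq\emptyset$, the residual is uniformly $BD$-regular on $\mathbb V$, and no $R_0$-type condition is imposed.

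| Error bound | Class of mappings $F$ | Regularity of $H$ suffices | Regularity of $\Phi$ suffices |
|---|---|---|---|
| local | Lipschitz and differentiable near $\bar x$ | iff rank $\le2$ | on every cone |
| local | the same, but possibly not differentiable at $\bar x$ | iff rank $=1$ | on every cone |
| global | differentiable, globally Lipschitz, asymptotically linear | iff rank $\le2$ | on every cone |
| global | differentiable, globally Lipschitz | iff rank $=1$ | on every cone |

The counterexamples for the last two rows are real analytic and $C^\infty$, respectively. For differentiable, locally Lipschitz data, the theorems of [10] turn out to be true on a second-order cone of any dimension. They are false on $\mathbb R^3_+$ and on the cone of $3\times3$ positive semidefinite matrices. Also, despite (2), the two residuals are not interchangeable in the regularity hypothesis.

The reason is geometric. One vanishing eigenvalue of $x-F(x)$ lets $H$ fold the space toward one side only. Two vanishing eigenvalues let it fold back and forth, so that $H$ can contain a sawtooth although $F$ is differentiable.

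Section 2 collects the algebraic tools, and Section 3 studies the first-order behavior of $H$ and $\Phi$. Local and global error bounds are treated in Sections 4 and 5. Section 6 contains final remarks. Throughout, "differentiable" means Fréchet differentiable, $G'(x;d)$ is a one-sided directional derivative, and $B(x,\rho)$ is a closed ball. We write
$$Z(x):=x-F(x),\qquad\text{so that}\qquad H(x)=x-Z(x)_+ .$$

## 2. Preliminaries.

We refer to [5] for Euclidean Jordan algebras. We use the inner product $\langle x,y\rangle=\operatorname{tr}(x\circ y)$; another associative inner product would change only constants. The unit is $e$. Every $z$ has a spectral decomposition $z=\sum_i\lambda_ie_i$, whose number of terms is the rank of $\mathbb V$. The element $z$ is invertible when no $\lambda_i$ vanishes.

The trace of an idempotent $c$ is an integer. It equals one exactly when $c$ is primitive, and then $\|c\|=1$. The spaces
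$$\mathbb V(c,1)=\{v:c\circ v=v\},\qquad \mathbb V(c,0)=\{v:c\circ v=0\}$$
are subalgebras whose product is zero. For primitive $c$ we have $\mathbb V(c,1)=\mathbb Rc$. Orthogonal elements of $\mathcal K$ have Jordan product zero [7].

Let $n(z)$ be the sum of those $e_i$ for which $\lambda_i=0$. Put $\mathbb V_z:=\mathbb V(n(z),1)$, and let $P_z$ be the orthogonal projection onto $\mathbb V_z$. The facts above give $z\circ\mathbb V_z=\{0\}$ and, for every idempotent $c$,
$$\langle z^2,c\rangle=0\iff c\in\mathbb V_z\iff z\circ c=0. \tag{3}$$
For $k\in\mathbb V$, let $n(z,k)$ be the idempotent of the zero eigenvalue of $P_zk$, computed in the algebra $\mathbb V_z$. It is zero if $\mathbb V_z=\{0\}$.

For a $C^1$ function $f$, the Löwner operator $z\mapsto\sum_i f(\lambda_i)e_i$ is $C^1$. Its derivative multiplies the Peirce space $\mathbb V_{ij}$ by the divided difference of $f$ at $\lambda_i,\lambda_j$; see [14]. In particular, $\Pi$ is $C^1$ near invertible elements, and the square root is $C^1$ on $\operatorname{int}\mathcal K$. The next formula is well known.

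**Lemma 2.1.** *For each $z$ there is a linear map $J_z$ such that*
$$\Pi(z+k)=\Pi(z)+J_zk+(P_zk)_++o(\|k\|).$$

*Proof.* Let $\chi\ge0$ be a smooth function equal to one near $0$ and to zero near the nonzero eigenvalues of $z$. Let $G$ and $Q$ be the Löwner operators of the smooth functions $t_+(1-\chi(t))$ and $t\chi(t)$. Then $\Pi(y)=G(y)+Q(y)_+$ for all $y$. Moreover, $Q(z)=0$ and $Q'(z)=P_z$. Since $\Pi$ is nonexpansive, the formula holds with $J_z=G'(z)$. □

**Lemma 2.2.** *Let $c=n(z,k)$ and $\rho>0$. The following hold for all small $t>0$ and all $k'$ close enough to $k$.*

**(a)** *If $c=0$, then $z+tk'$ is invertible.*

**(b)** *If $c$ is primitive, then $n(z+tk')$ is zero or is a primitive idempotent within distance $\rho$ of $c$.*

*Proof.* Let $t_j\downarrow0$ and $k_j\to k$, and suppose $c_j:=n(z+t_jk_j)\ne0$. The nonzero idempotents form a compact set, so we may assume that $c_j$ tends to a nonzero idempotent $c_*$. Then $z\circ c_*=0$, and $c_*\in\mathbb V_z$ by (3).

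For $v\in\mathbb V_z$ we have $z\circ v=0$, hence
$$0=\langle(z+t_jk_j)\circ c_j,v\rangle=t_j\langle k_j,c_j\circ v\rangle .$$
Thus $\langle k,c_*\circ v\rangle=0$ for all $v\in\mathbb V_z$, which means that $(P_zk)\circ c_*=0$. Applying (3) in $\mathbb V_z$ gives $c\circ c_*=c_*$.

This is impossible if $c=0$. If $c$ is primitive, it forces $c_*=c$, and then $\operatorname{tr}c_j=1$ for large $j$. □

**Definition 2.3.** Let $\sigma>0$. A map $G$ is *$\sigma$-regular* on an open set $U$ if $\|G'(x)d\|\ge\sigma\|d\|$ for all $d$ and all $x\in U$ at which $G$ is differentiable. It is *$BD$-regular at $\bar x$* if it is $\sigma$-regular on a neighborhood of $\bar x$ for some $\sigma$. It is *uniformly $BD$-regular* if it is $\sigma$-regular on $\mathbb V$ for some $\sigma$.

For locally Lipschitz $G$, compactness shows that $BD$-regularity at $\bar x$ has its usual meaning: every limit of derivatives $G'(x_j)$ with $x_j\to\bar x$ is nonsingular. For globally Lipschitz $G$, uniform $BD$-regularity amounts to a positive lower bound on $|\det G'|$.

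Following [10], $F$ is an *$R_0^s$-function* if
$$\|x_j\|\to\infty,\quad\frac{(-x_j)_+}{\|x_j\|}\to0,\quad\frac{(-F(x_j))_+}{\|x_j\|}\to0
\quad\Longrightarrow\quad\liminf_{j\to\infty}\frac{\lambda_{\max}(H(x_j))}{\|x_j\|}>0 .$$
By [10, Lemma 5.2], every $R_0^s$-function satisfies
$$\liminf_{\|x\|\to\infty}r(x)/\|x\|>0. \tag{4}$$

**Lemma 2.4.** *If $F$ is globally Lipschitz and satisfies (4), then $F$ is an $R_0^s$-function.*

*Proof.* Take a sequence as in the definition. The sequence $(x_j,F(x_j))/\|x_j\|$ is bounded, and each of its limit points $(u,v)$ lies in $\mathcal K\times\mathcal K$. The corresponding limit of $H(x_j)/\|x_j\|$ is $y=u-(u-v)_+$, which is nonzero by (4). The elements $u-y=(u-v)_+$ and $v-y=(v-u)_+$ are orthogonal, so
$$0=\langle u,v\rangle+\langle-y,u+v\rangle+\|y\|^2 .$$
Hence $-y\notin\mathcal K$, that is, $\lambda_{\max}(y)>0$. □

## 3. First-order behavior of $H$ and $\Phi$.

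Since $F'$ need not be continuous, we cannot pass to limits in derivatives. We use a covering property instead, because it survives uniform limits. Say that $G$ *attains $w$ at $x$ with speed $C$* if $G'(x;d)=w$ for some $d$ with $\|d\|\le C$. The first lemma is a directional form of a standard surjection argument; compare Ekeland [4].

**Lemma 3.1.** *Let $G$ be continuous near $D=B(x_0,CT)$. Let $W$ be an open set containing the segment from $G(x_0)$ to $G(x_0)+Tw$. If $G$ attains $w$ with speed $C$ at every $x\in D$ with $G(x)\in W$, then $G(x_0)+Tw\in G(D)$.*

*Proof.* Take $\varepsilon>0$ so small that $W$ contains the closed $\varepsilon T$-neighborhood of the segment. Consider the pairs $(t,x)$ with
$$0\le t\le T,\qquad\|x-x_0\|\le Ct,\qquad\|G(x)-G(x_0)-tw\|\le\varepsilon t.$$
They form a nonempty compact set, so there is one with maximal $t$. If $t<T$, choose $d$ with $\|d\|\le C$ and $G'(x;d)=w$. Then $(t+s,x+sd)$ belongs to the set for small $s>0$, a contradiction. So $t=T$, and we let $\varepsilon\to0$. □

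**Lemma 3.2.** *Let $D$ be a ball centered at $d$. Let $G_j$ be maps, continuous near $D$, that attain $w$ with speed $C$ at every point of $D$. Suppose that $G_j\to h$ uniformly on $D$ and that $h$ is differentiable at $d$. Then $w=h'(d)v$ for some $v$ with $\|v\|\le C$.*

*Proof.* For small $T>0$, Lemma 3.1 gives $G_j(d)+Tw\in G_j(B(d,CT))$. In the limit, $h(\xi_T)=h(d)+Tw$ for some $\xi_T\in B(d,CT)$. Take for $v$ a limit point of $(\xi_T-d)/T$ as $T\to0$. □

We apply this to two kinds of rescaling, one local and one global.

**(L)** Suppose that $F$ is differentiable at $\bar x$. Put $z=Z(\bar x)$, $A=Z'(\bar x)$ and
$$x_j(\xi)=\bar x+\xi/j,\qquad H_j(\xi)=j\big(H(x_j(\xi))-H(\bar x)\big).$$

**(G)** Suppose that $F$ is *asymptotically linear*, that is, $Z(x)=Ax+o(\|x\|)$ as $\|x\|\to\infty$ for some linear map $A$. Put $z=0$ and
$$x_j(\xi)=j\xi,\qquad H_j(\xi)=H(x_j(\xi))/j.$$

In both cases let
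$$h(\xi):=\xi-J_zA\xi-(P_zA\xi)_+,$$
where $J_0=0$ and $P_0=I$. The map $h$ is Lipschitz and positively homogeneous. By Lemma 2.1 and the nonexpansiveness of $\Pi$,
$$H(\bar x+\xi)=H(\bar x)+h(\xi)+o(\|\xi\|)\ \text{ in (L)},\qquad H(x)=h(x)+o(\|x\|)\ \text{ in (G)}. \tag{5}$$
Hence $H_j\to h$ uniformly on bounded sets. The directional derivatives of $H_j$ at $\xi$ are those of $H$ at $x_j(\xi)$. Finally,
$$Z(x_j(\xi))\ \text{ is a positive multiple of }\ z+k_j(\xi)/j, \tag{6}$$
where $k_j(\xi)\to A\xi$ uniformly on bounded sets.

The next lemma says that a single kink never blocks the directions near $-c$.

**Lemma 3.3.** *Let $F$ be differentiable on an open set $U$, with $\|Z'\|\le\Lambda$ there for some $\Lambda>0$. Let $H$ be $\sigma$-regular on $U$. Let $x\in U$ and $c=n(Z(x))$. Then $H$ attains $w$ at $x$ with speed $\|w\|/\sigma$ in each of the following cases:*

**(a)** *$c=0$ and $w$ is arbitrary;*

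**(b)** *$c$ is primitive and $\|w+c\|\le\sigma/\Lambda$.*

*Proof.* In case (a), $H$ is differentiable at $x$, and the claim is immediate. In case (b), use the rescaling (L) at $x$. Then
$$H'(x;d)=h(d)=Md-\ell(d)_+\,c,$$
where $M$ is linear and $\ell(d)=\langle c,Ad\rangle$. Note that $\|\ell\|\le\Lambda$. If $\ell=0$, then $H$ is differentiable at $x$ by (5), and we are done.

Suppose $\ell\neq0$, and take any $d$ with $\ell(d)\ne0$. Then $n(z,Ad)=0$. By (6) and Lemma 2.2(a), $Z(x_j(\xi))$ is invertible for large $j$ and all $\xi$ in a fixed ball around $d$. Part (a) and Lemma 3.2 show that $h'(d)$ is invertible, with inverse of norm at most $1/\sigma$. Both signs of $\ell(d)$ occur. The conclusion therefore applies to both $M$ and $M_1:=M-\ell(\cdot)c$.

Put $d_0=M^{-1}w$, $d_1=M_1^{-1}w$ and $\kappa=\ell(M^{-1}c)$. Both vectors have norm at most $\|w\|/\sigma$. Applying $\ell M^{-1}$ to $M_1d_1=w$ gives
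$$(1-\kappa)\,\ell(d_1)=\ell(d_0)=-\kappa+\ell\big(M^{-1}(w+c)\big)\le1-\kappa .$$
If $\ell(d_0)\le0$, then $h(d_0)=w$. Otherwise $1-\kappa>0$ and $\ell(d_1)>0$, so $h(d_1)=w$. □

**Theorem 3.4.** *Let $F$ and $H$ be as in Lemma 3.3. Consider either (L) with $\bar x\in U$, or (G) with $U=\mathbb V$. Suppose that one of the following holds:*

**(a)** *$\operatorname{tr}n(z,Ad)\le1$ for at least one $d$;*

**(b)** *$\operatorname{tr}n(z)\le2$.*

*Then $h(d)\ne0$ for all $d\ne0$. Under (a),*
$$\|h(d)\|\ge\frac{\sigma^2}{\sigma+2\Lambda}\,\|d\|\qquad\text{for all }d. \tag{7}$$

*Proof.* Assume (a). The condition $\operatorname{tr}n(z,Ad)\ge2$ says that the characteristic polynomial of $P_zAd$ in $\mathbb V_z$ has a multiple root at zero. This is an algebraic condition on $d$, and it fails for some $d$. It therefore fails for almost all $d$. By Rademacher's theorem and continuity, it suffices to prove (7) when $h$ is differentiable at $d$ and $c:=n(z,Ad)$ is zero or primitive.

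Put $\rho=\sigma/(2\Lambda)$. By (6) and Lemma 2.2, there is a ball $D$ around $d$ with the following property. For large $j$ and all $\xi\in D$, the idempotent $n(Z(x_j(\xi)))$ is zero, or is primitive and within distance $\rho$ of $c$. By Lemma 3.3, $H_j$ attains every $w\in B(-c,\rho)$ throughout $D$ with speed $C=(1+\rho)/\sigma$.

Lemma 3.2 now gives
$$h'(d)\,B(0,C)\supset B(-c,\rho).$$
The set on the left is convex and symmetric, so it contains $B(0,\rho)$. Thus the least singular value of $h'(d)$ is at least $\rho/C=\sigma^2/(\sigma+2\Lambda)$. Homogeneity gives $h(d)=h'(d)d$, and (7) follows.

If (b) holds and (a) fails, then $P_zA=0$. In case (G), this means that $h$ is the identity. In case (L), $h$ is linear, so $H$ is differentiable at $\bar x$ by (5). Then $h=H'(\bar x)$ is nonsingular. □

In rank one, Lemma 3.3 determines the shape of $H$.

**Lemma 3.5.** *Let $\mathbb V=\mathbb R$. Let $F$ be differentiable and locally Lipschitz on an open interval on which $H$ is $\sigma$-regular. On that interval, either $H$ is strictly monotone, or it increases strictly up to a point and then decreases strictly. On each interval of monotonicity, $|H(x)-H(y)|\ge\sigma|x-y|$.*

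*Proof.* By Lemma 3.3, $H$ attains $w=-1$ at every point, so it has no local minimum. Hence $H(y)>\min\{H(x),H(x')\}$ whenever $x<y<x'$, which gives the first claim. The second follows by integrating $H'$. □

The Fischer-Burmeister residual behaves differently. Its kinks are mapped into the non-invertible elements, and a segment from an invertible element to the origin meets that set only at its end.

**Theorem 3.6.** *Let $\mathbb V$ have any rank and let $U$ be open. Suppose that $F$ is differentiable on $U\setminus S$ and that $\Phi$ is $\sigma$-regular on $U$. If the ball $B(x,\|\Phi(x)\|/\sigma)$ lies in $U$, then it contains a solution of (1).*

*Proof.* We first show that $\Phi$ is differentiable at each $u\in U$ for which $\Phi(u)$ is invertible. Put $q=(u^2+F(u)^2)^{1/2}$ and $c=n(q)$. The nonnegative numbers $\langle u^2,c\rangle$ and $\langle F(u)^2,c\rangle$ have sum zero. By (3), each of $u$, $F(u)$ and $q$ has product zero with $c$. So $\Phi(u)\circ c=0$, and (3) gives $c=0$. Thus $q\in\operatorname{int}\mathcal K$. Since also $u\notin S$, the map $\Phi$ is differentiable at $u$.

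Suppose that $y=\Phi(x)$ is invertible. Apply Lemma 3.1 with $w=-y$, $C=\|y\|/\sigma$ and $T<1$, taking for $W$ the set of invertible elements. It gives a point of $B(x,C)$ at which $\Phi$ equals $(1-T)y$. Letting $T\to1$ yields a solution in this ball.

Now let $x\notin S$ be any point as in the statement. Arbitrarily near $x$ there is a ball in $U\setminus S$ consisting of invertible elements $u$. On that ball $u^2+F(u)^2\in\operatorname{int}\mathcal K$, so $\Phi$ is differentiable. By Lemma 3.1 the image of the ball has interior points, and therefore contains an invertible element. Hence there are points $u_j\to x$ with $\Phi(u_j)$ invertible. The previous paragraph applies to $u_j$ for large $j$, and we pass to the limit. □

When $F$ is $C^1$, Theorem 3.6 can also be derived from the smoothness of $\|\Phi\|^2$ [11] and Ekeland's principle. The proof above does not need $F'$ to be continuous.

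## 4. Local Error Bounds.

We first give the positive results and then show that their restrictions are needed.

**Definition 4.1.** The function $r$ is a *local error bound at $\bar x\in S$* if there is $\kappa>0$ such that $\operatorname{dist}(x,S)\le\kappa r(x)$ for all $x$ near $\bar x$.

When $S$ is compact, this property at every solution is equivalent to the local error bound of [10].

**Theorem 4.2.** *Let $F$ be Lipschitz near $\bar x\in S$, and let $H$ be $BD$-regular at $\bar x$. Then $\bar x$ is an isolated solution and $r$ is a local error bound at $\bar x$ in each of the following cases.*

**(a)** *$F$ is differentiable near $\bar x$, and $\bar x-F(\bar x)$ has at most two zero eigenvalues. The eigenvalue condition always holds if $\operatorname{rank}\mathbb V\le2$.*

**(b)** *$F$ is differentiable near $\bar x$, and $\dim\ker(I-F'(\bar x))\le1$.*

**(c)** *$\operatorname{rank}\mathbb V=1$, and $F$ is differentiable on a punctured neighborhood of $\bar x$.*

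*Proof.* It suffices to show that $\liminf_{x\to\bar x}r(x)/\|x-\bar x\|>0$. In cases (a) and (b), this lower limit equals $\min_{\|d\|=1}\|h(d)\|$ by (5). Case (a) is then Theorem 3.4(b).

In case (b), the range of $P_zA$ contains the orthogonal complement in $\mathbb V_z$ of some element $u$. Let $u=\sum u_ie_i$ be its spectral decomposition in $\mathbb V_z$. There is a real vector $(v_i)$ with $\sum u_iv_i=0$ and at most one zero entry. The element $\sum v_ie_i$ lies in the range of $P_zA$, so Theorem 3.4(a) applies.

In case (c), Lemma 3.5 shows that $H$ is monotone on a short interval on either side of $\bar x$. On these intervals $|H(x)|\ge\sigma|x-\bar x|$. □

**Theorem 4.3.** *Let $\mathbb V$ have any rank. Suppose that $\Phi$ is $BD$-regular at $\bar x\in S$, and that $F$ is differentiable at all nearby points outside $S$. Then $r$ is a local error bound at $\bar x$.*

*Proof.* Since $\Phi(x)\to0$ as $x\to\bar x$, Theorem 3.6 applies to all $x$ near $\bar x$. Now use (2). □

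Our examples use one elementary observation several times. If $g$ is differentiable at a point and $g_+$ is too, then at that point
$$\nabla(g_+)=\nabla g\ \text{ if }g>0,\qquad\nabla(g_+)=0\ \text{ if }g\le0. \tag{8}$$

**Theorem 4.4.** *Let $\operatorname{rank}\mathbb V\ge3$, and let $\gamma:(0,\infty)\to(0,\infty)$ be nondecreasing. There is a mapping $F$ with the following properties.*

**(i)** *$F$ is globally Lipschitz, differentiable everywhere, and $C^\infty$ on $\mathbb V\setminus\{0\}$.*

**(ii)** *$F$ is an $R_0^s$-function, $S=\{0\}$, and $H$ is uniformly $BD$-regular.*

**(iii)** *There are nonzero points $x$ arbitrarily close to $0$ with $r(x)\le\gamma(\|x\|)$.*

*In particular, the choice $\gamma(t)=e^{-1/t}$ excludes every local Hölder error bound.*

*Proof.* Fix orthogonal primitive idempotents $c_1,c_2,c_3$. Write $x=(x_1,x_2,x_3,x^\perp)$, where $x_i=\langle c_i,x\rangle$ and $x^\perp$ is the component orthogonal to all three. Put
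$$m=x_3-x_1+x_2,\qquad\nu=\big(x_1^2+x_2^2+m^2+\|x^\perp\|^2\big)^{1/2},\qquad\varrho=2\nu+m .$$
Then $\|x\|/2\le\nu\le2\|x\|$. The function $\varrho$ is positively homogeneous and smooth away from $0$. For $x\ne0$,
$$\|x\|/2\le\varrho\le6\|x\|,\qquad0<\|\nabla\varrho\|\le6,\qquad\partial_3\varrho\ge1\ \text{ if }m\ge0. \tag{9}$$

Let $\varepsilon=1/100$. Choose a smooth function $\mu:(0,\infty)\to(0,\varepsilon/6]$ with $\mu(t)\le\min\{t,\gamma(t/6)/3\}$ for $t\le1$, and $\mu(t)=\varepsilon/6$ for $t\ge2$. Put $\eta(t)=\int_0^t\mu$, and let $\vartheta$ be a primitive of $\varepsilon/\eta$ on $(0,\infty)$. Define
$$a=\eta\sin\vartheta,\qquad b=\eta\cos\vartheta,\qquad\psi=|a|-|b|+2\eta ,$$
with value zero at $t=0$.

For $t>0$, the zeros of $a$ and $b$ are simple, and $\|(a',b')\|\le2\varepsilon$. Away from its kinks, the derivative of $|\sin|-|\cos|$ has absolute value $|\sin|+|\cos|\ge1$. Consequently,
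$$\eta\le\psi\le3\eta,\qquad|\psi'|\ge\varepsilon-3\mu\ge\varepsilon/2\quad\text{where }ab\ne0. \tag{10}$$

Now set
$$F(x)=\big(x_1-2a(\varrho),\ \ x_2-2b(\varrho),\ \ x_1-x_2-a(\varrho)+b(\varrho)+2\eta(\varrho),\ \ x^\perp\big).$$
This mapping is smooth with bounded derivative away from $0$. Near $0$ it differs from a linear map by $O(\|x\|^2)$. This proves (i).

Since $Z(x)$ lies in the span of $c_1,c_2,c_3$, its projection is computed coordinatewise. Thus $H^\perp=x^\perp$ and
$$H_1=x_1-2a(\varrho)_+,\qquad H_2=x_2-2b(\varrho)_+,\qquad H_3=\min\{x_3,F_3\}.$$
The identity $|t|=2t_+-t$ gives
$$F_3=H_1-H_2+\psi(\varrho). \tag{11}$$

*Solutions and growth.* If $H_3=x_3$, then $\|H(x)-x\|\le2\eta(\varrho)\le2\varepsilon\|x\|$. If $H_3=F_3$, then (10) and (11) give $\eta(\varrho)\le\sqrt3\,r(x)$. Hence
$$r(x)\ge\tfrac12\min\{\|x\|,\ \eta(\|x\|/2)\}.$$
So $S=\{0\}$ and (4) holds. By Lemma 2.4, $F$ is an $R_0^s$-function.

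*Regularity.* We have $H'(0;d)=(d_1,d_2,\min\{d_3,d_1-d_2\},d^\perp)$, so $H$ is not differentiable at $0$. Let $H$ be differentiable at $x\ne0$. Then $a(\varrho)b(\varrho)\ne0$, because the zeros of $a$ and $b$ are simple and $\nabla\varrho\neq0$.

If $F_3\ge x_3$, then $\nabla H_3=c_3$ by (8), and $\|H'(x)-I\|\le24\varepsilon<1/4$.

If $F_3<x_3$, then $m>(2\eta-a+b)(\varrho)\ge0$. By (11), row operations replace the third row of $H'(x)$ by $\psi'(\varrho)\nabla\varrho$. The first two rows differ from $c_1$ and $c_2$ by multiples of $\nabla\varrho$. Therefore, by (9) and (10),
$$|\det H'(x)|=|\psi'(\varrho)|\,\partial_3\varrho\ge\varepsilon/2 .$$
This completes the proof of (ii).

*Small residuals.* Let $0<t\le1$, and put $x_1=2a(t)_+$, $x_2=2b(t)_+$ and $x^\perp=0$. At $x_3=0$ we have $\varrho\le12\eta(t)<t$, so some $x_3>0$ gives $\varrho=t$. At that point $H_1=H_2=0$ and $t/6\le\|x\|\le2t$. Hence
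$$r(x)\le\psi(t)\le3\eta(t)\le\gamma(t/6)\le\gamma(\|x\|),$$
which is (iii). □

This mapping meets all the stated hypotheses of [10, Theorems 4.5 and 5.3]. On $\mathbb R^3_+$, the element $\bar x-F(\bar x)=0$ has three zero eigenvalues, and $\dim\ker(I-F'(0))=2$. So neither number in Theorem 4.2(a) and (b) can be increased.

In rank two, the folds can still be confined to a bounded set. The next construction is a piecewise smooth analogue of the "lips" from the singularity theory of plane maps.

**Lemma 4.5.** *Let $\operatorname{rank}\mathbb V\ge2$. There are constants $R>1$, $\Lambda>0$ and $\sigma>0$ with the following property. For every $\delta\in(0,1]$ there is a $\Lambda$-Lipschitz $C^\infty$ map $Y_\delta:\mathbb V\to\mathbb V$, supported in the annulus $1\le\|x\|\le R$, such that $N_\delta(x):=x-Y_\delta(x)_+$ satisfies:*

**(i)** *$N_\delta$ is $\sigma$-regular on $\mathbb V$ and vanishes only at $0$;*

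**(ii)** *$\|N_\delta(p_\delta)\|=\delta$ at some point $p_\delta$ of the annulus.*

*Proof.* Choose a smooth $\chi:\mathbb R\to[0,1]$ that is supported in $[-2,2]$, equals one on $[-1,1]$, and is nonincreasing on $[1,\infty)$. Put $\alpha(s)=\frac23(s+1)\chi(s)$. Choose a smooth $\beta\ge0$, supported in $[-\frac12,2]$, that is nondecreasing on $(-\infty,0]$, equals $6$ on $[0,1]$, and is nonincreasing on $[1,\infty)$. For $\tau\ge0$ define
$$g(s,\tau)=\chi(\tau)\,\alpha(s-\tau)+\chi(8\tau)\,\beta(s).$$
The second term vanishes unless $\tau<1/4$. It follows that
$$\begin{aligned}
&g\le0&&\text{if }s\le\tau-1,\\
&g>0\ \text{ and }\ g_s\ge\tfrac23&&\text{if }|s|<1-\tau,\\
&g_s\le\tfrac23&&\text{if }s\ge1-\tau\text{ and }s>\tau-1.
\end{aligned} \tag{12}$$

Fix orthogonal primitive idempotents $c_1,c_2$, and let $Q$ be the orthogonal projection onto $(c_1-c_2)^\perp$. For $\varepsilon>0$ put
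$$s(x)=\langle c_1-c_2,x\rangle,\qquad\tau(x)=\varepsilon^2\|Qx\|^2,\qquad Y(x)=g(s,\tau)\,c_1+g(-s,\tau)\,c_2 .$$
The map $Y$ is smooth and is supported in the compact set $\Omega=\{|s|\le4,\ \tau\le2\}$. On $\Omega$ we have $\|\nabla\tau\|\le3\varepsilon$.

Let $N(x)=x-Y(x)_+$. By (8), wherever $N$ is differentiable,
$$\det N'=1-\theta_1\,g_s(s,\tau)-\theta_2\,g_s(-s,\tau)+O(\varepsilon),$$
uniformly in $x$. Here $\theta_1$ and $\theta_2$ are the indicators of $g(s,\tau)>0$ and $g(-s,\tau)>0$.

If $|s|<1-\tau$, then (12) gives $\theta_1=\theta_2=1$, and the main term is at most $-1/3$. Otherwise we may assume by symmetry that $s\ge1-\tau$. Then $\theta_2=0$, and the main term is at least $1/3$. Fixing $\varepsilon$ small makes $N$ uniformly $BD$-regular.

At $x=(c_1-c_2)/2\in\Omega$ we have $Y(x)=\frac{22}3c_1$, so $s(N(x))=-\frac{19}3$. Let $x^*$ minimize $s(N(x))$ over $\Omega$. Put
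$$y_\delta=N(x^*)-\delta c_1,\qquad Y_\delta(x)=Y(x+y_\delta),\qquad p_\delta=x^*-y_\delta .$$
Since $s(y_\delta)<-6$, the set $\Omega-y_\delta$ lies in an annulus $1\le\|x\|\le R$, with $R$ independent of $\delta$.

We have $N_\delta(x)=N(x+y_\delta)-y_\delta$, so $\Lambda$ and $\sigma$ are also independent of $\delta$. On $\Omega-y_\delta$ we have $s(N_\delta(x))\ge\delta$, and elsewhere $N_\delta(x)=x$. Thus $N_\delta$ vanishes only at $0$. Finally, $N_\delta(p_\delta)=\delta c_1$. □

**Theorem 4.6.** *Let $\operatorname{rank}\mathbb V\ge2$, and let $\gamma$ be as in Theorem 4.4. There is a globally Lipschitz mapping $F$, of class $C^\infty$ on $\mathbb V\setminus\{0\}$, with properties (ii) and (iii) of that theorem.*

*Proof.* With $t_j=(2R)^{-j}$ and $\delta_j=\min\{1,\gamma(t_j)/t_j\}$, put
$$F(x)=x-\sum_{j\ge1}t_j\,Y_{\delta_j}(x/t_j). \tag{13}$$
The summands are $\Lambda$-Lipschitz and are supported in disjoint annuli. So $F$ is globally Lipschitz, and smooth away from $0$.

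Near the $j$th annulus we have $H(x)=t_jN_{\delta_j}(x/t_j)$, and outside the annuli $H(x)=x$. Hence $S=\{0\}$, condition (4) holds, and Lemma 2.4 applies. At nonzero points, the derivatives of $H$ have uniformly bounded inverses. A derivative at $0$ could only be $I$, since $H(x)=x$ on arbitrarily small spheres. This proves (ii). The points $t_jp_{\delta_j}$ give (iii). □

Directional differentiability is not enough for either residual, as the usual sawtooth shows.

**Example 4.1.** Let $\mathbb V$ be arbitrary. Extend the scalar function $\psi$ of (10) by $\psi(t)=t$ for $t\le0$. With $u=e/\|e\|$ and $\xi=\langle u,x-e\rangle$, put
$$F(x)=x-e+(\psi(\xi)-\xi)u .$$
This mapping is Lipschitz and directionally differentiable. Near $e$ we have $H=F$, which is $BD$-regular by (10).

The Fischer-Burmeister function is $C^1$ near $(e,0)$, where its partial derivatives are $0$ and $I$. So, near $e$, the maps $\Phi$ and $F$ have the same points of differentiability, and $\Phi'(x)-F'(x)\to0$ as $x\to e$. Thus $\Phi$ is $BD$-regular at $e$ as well. Yet $e$ is an isolated solution, and $r(e+tu)=\psi(t)=o(t)$ as $t\downarrow0$.

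## 5. Global Error Bounds.

We first determine when the global theorem of [10] holds for differentiable data. We then remove the $R_0^s$ condition.

**Definition 5.1.** The function $r$ is a *global error bound* if $S\ne\emptyset$ and there is $\kappa>0$ such that $\operatorname{dist}(x,S)\le\kappa r(x)$ for all $x\in\mathbb V$.

**Theorem 5.2.** *Let $F$ be a differentiable, locally Lipschitz $R_0^s$-function with $S\ne\emptyset$. Then $r$ is a global error bound under either of the following assumptions:*

**(a)** *$\operatorname{rank}\mathbb V\le2$ and $H$ is $BD$-regular at every solution;*

**(b)** *$\Phi$ is $BD$-regular at every solution.*

*If the rank restriction is removed from (a), the statement fails on every algebra of rank at least three.*

*Proof.* Consider the ratio $\operatorname{dist}(x,S)/r(x)$ on $\mathbb V\setminus S$. By (4) it is bounded outside a large ball. By Theorem 4.2 or Theorem 4.3 it is bounded near each solution. By continuity it is bounded near every other point. Compactness gives the first assertion, and Theorem 4.4 gives the second. □

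The next result is in the spirit of Hadamard's global inversion theorem. A uniform bound on inverse derivatives takes the place of a growth condition.

**Theorem 5.3.** *Let $F$ be differentiable on $\mathbb V$.*

**(a)** *If $\Phi$ is $\sigma$-regular on $\mathbb V$, then $S\neq\emptyset$ and, for all $x$,*
$$\operatorname{dist}(x,S)\le\frac{\|\Phi(x)\|}{\sigma}\le\frac{2+\sqrt2}{\sigma}\,r(x).$$

**(b)** *Let $\operatorname{rank}\mathbb V\le2$. If $F$ is globally Lipschitz and asymptotically linear, and $H$ is uniformly $BD$-regular, then $F$ is an $R_0^s$-function. If also $S\ne\emptyset$, then $r$ is a global error bound.*

**(c)** *Let $\operatorname{rank}\mathbb V=1$. If $F$ is locally Lipschitz, $H$ is $\sigma$-regular on $\mathbb V$, and $S\neq\emptyset$, then $\operatorname{dist}(x,S)\le r(x)/\sigma$ for all $x$.*

*Proof.* Part (a) is Theorem 3.6 with $U=\mathbb V$, together with (2).

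For (b), apply Theorem 3.4(b) to the rescaling (G). Then $h$ has no zero other than the origin, and (5) gives (4). Lemma 2.4 and Theorem 5.2 finish the argument.

For (c), apply Lemma 3.5 on the whole line. If $H$ is monotone, the bound follows at once. Otherwise $H$ has a maximum, which is nonnegative because $S\ne\emptyset$, and $H$ tends to $-\infty$ at both ends. Each of the two closed intervals of monotonicity then contains a solution, and the bound follows again. □

The rank restrictions in (b) and (c) are needed even for smooth mappings.

**Example 5.1.** Let $\operatorname{rank}\mathbb V\ge3$. In the coordinates of Theorem 4.4, put
$$F(x)=\big(x_1-2\sin x_3,\ \ x_2-2\cos x_3,\ \ x_1-x_2-\sin x_3+\cos x_3+2,\ \ x^\perp\big).$$
This mapping is real analytic and globally Lipschitz, and it differs from a linear map by a bounded one. With $\psi_0(t)=2+|\sin t|-|\cos t|\in[1,3]$, we have $H^\perp=x^\perp$ and
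$$H_1=x_1-2(\sin x_3)_+,\qquad H_2=x_2-2(\cos x_3)_+,\qquad H_3=\min\{x_3,\ H_1-H_2+\psi_0(x_3)\}.$$

Wherever $H$ is differentiable, its determinant is $1$ or $\psi_0'(x_3)$, and $|\psi_0'|\ge1$. So $H$ is uniformly $BD$-regular. The only solution is $(0,2,0,0)$. However, $r\le3$ along the unbounded curve
$$\big(2(\sin t)_+,\ 2(\cos t)_+,\ t,\ 0\big),\qquad t\ge0 .$$
Hence $r$ is not a global error bound.

**Example 5.2.** Let $\operatorname{rank}\mathbb V\ge2$, and define $F$ by (13) with $t_j=(2R)^j$ and $\delta_j=t_j^{-2}$. The sum is now locally finite, so $F$ is $C^\infty$. As in Theorem 4.6, $F$ is globally Lipschitz, $S=\{0\}$, and $H$ is uniformly $BD$-regular. The point $t_jp_{\delta_j}$ has residual $1/t_j\to0$, while its distance from $S$ is at least $t_j\to\infty$.

## 6. Concluding Remarks.

For each of the four classes of mappings in Section 1, we have found exactly the symmetric cones on which $BD$-regularity of the natural residual guarantees an error bound. The theorems of [10] remain valid for semismooth $F$. For differentiable, locally Lipschitz $F$, they hold precisely up to rank two, and they hold in every rank once $BD$-regularity is imposed on the Fischer-Burmeister residual instead. By (2) and [10, Theorem 3.1], the error bounds and their failures carry over to the square roots of the Fischer-Burmeister merit function and of the implicit Lagrangian with parameter $\alpha>1$.

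We have not determined the best constant in (7). In particular, we do not know whether it can be raised to $\sigma$, as it can in the local case for semismooth $F$.

## REFERENCES

[1] S.-J. Bi, S.-H. Pan and J.-S. Chen, *The same growth of FB and NR symmetric cone complementarity functions*, Optimization Letters, **6** (2012), 153–162.

[2] B. Chen, *Error bounds for $R_0$-type and monotone nonlinear complementarity problems*, Journal of Optimization Theory and Applications, **108** (2001), 297–316.

[3] F. H. Clarke, *On the inverse function theorem*, Pacific Journal of Mathematics, **64** (1976), 97–102.

[4] I. Ekeland, *An inverse function theorem in Fréchet spaces*, Annales de l'Institut Henri Poincaré, Analyse Non Linéaire, **28** (2011), 91–105.

[5] J. Faraut and A. Korányi, "Analysis on Symmetric Cones," Oxford University Press, New York, 1994.

[6] H. Gfrerer and J. V. Outrata, *On (local) analysis of multifunctions via subspaces contained in graphs of generalized derivatives*, Journal of Mathematical Analysis and Applications, **508** (2022), 125895.

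[7] M. S. Gowda, R. Sznajder and J. Tao, *Some P-properties for linear transformations on Euclidean Jordan algebras*, Linear Algebra and its Applications, **393** (2004), 203–232.

[8] A. F. Izmailov and A. S. Kurennoy, *On regularity conditions for complementarity problems*, Computational Optimization and Applications, **57** (2014), 667–684.

[9] O. Martio and J. Väisälä, *Elliptic equations and maps of bounded length distortion*, Mathematische Annalen, **282** (1988), 423–443.

[10] X.-H. Miao and J.-S. Chen, *Error bounds for symmetric cone complementarity problems*, Numerical Algebra, Control and Optimization, **3** (2013), 627–641.

[11] S.-H. Pan and J.-S. Chen, *A one-parametric class of merit functions for the symmetric cone complementarity problem*, Journal of Mathematical Analysis and Applications, **355** (2009), 195–215.

[12] J.-S. Pang and L. Qi, *Nonsmooth equations: Motivation and algorithms*, SIAM Journal on Optimization, **3** (1993), 443–465.

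[13] S. Rădulescu and M. Rădulescu, *Local inversion theorems without assuming continuous differentiability*, Journal of Mathematical Analysis and Applications, **138** (1989), 581–590.

[14] D. Sun and J. Sun, *Löwner's operator and spectral functions in Euclidean Jordan algebras*, Mathematics of Operations Research, **33** (2008), 421–445.
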